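# Minimax rates for learning monotone co-authorship probabilities from a single career

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field model of academic collaboration of Mukherjee, Sadhukhan and Chatterjee, each of $L$ colleagues joins an author's $n$-th paper with probability $F_n(k)$, where $k$ counts their earlier joint papers. The existing estimation theory fixes $n$ and lets $L\to\infty$. We study how far it can be improved by using a whole career of $N$ papers. We assume that $F_n(k)$ is non-decreasing in $k$, and non-increasing in $n$ up to a bounded total increase, as in all the simulations of that work. For the mean squared error at the observed pairs $(n,k)$, we prove that the minimax risk is of exact order
$$\min\Big\{\Big(\frac{\log N}{N}\Big)^{2/3},\ \Big(\frac{\log N}{NL}\Big)^{1/2}\Big\}$$
when $L\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$. It is of order $N/L$ when $L\ge N^3$, and we determine it within a factor of order $\sqrt{\log N}$ in between. In particular, one colleague is enough for consistency. In contrast, for every fixed $L$ the monotone maximum likelihood estimator is inconsistent, and no estimator is uniformly consistent if both monotonicity assumptions are reversed.

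## 1. Introduction

Researchers often return to their former co-authors, and measuring this tendency is a recurring task in the study of collaboration. Recent statistical work includes Comrie and Kleinberg [2021], Lerner and Hâncean [2021] and Inoue et al. [2022]. Mukherjee et al. [2023] proposed a mean-field model for one author and $L$ colleagues. In it, a colleague with $k$ earlier joint papers joins the $n$-th paper with an unknown probability $F_n(k)$. For fixed $n$ and $L\to\infty$, they proved that an empirical proportion estimates $F_n(k)$ at the rate $L^{-1/2}$.

Their estimator treats each paper separately, so it gains nothing from a long career. Without assumptions on $F$, an error of order $L^{-1/2}$ is unavoidable however long the career is. However, the rules in their simulations and their worked example share a shape. Past collaboration never lowers the chance of a new one, and this chance has a bounded total increase over time when no joint paper is added. In this work, we determine what can be learned from $N$ papers under these two assumptions alone.

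We measure the mean squared error at the observed pairs $(n,k)$. Put
$$r_{N,L}(V)=\min\Big\{\Big(\frac VN\Big)^{2/3},\ \Big(\frac V{NL}\Big)^{1/2},\ \frac NL\Big\}.\tag{1}$$
Our main result places the minimax risk between constant multiples of $r_{N,L}(\log(2+N/L))$ and $r_{N,L}(\log N)$. There are thus three regimes, with transitions near $L=N^{1/3}$ and $L=N^3$. The bounds match, logarithms included, when $L\le N^{1-\varepsilon}$ or $L\ge N^3$. The estimator of Mukherjee et al. [2023] has worst-case risk of order $\min\{1,N/L\}$. It is therefore rate optimal when $L\ge N^3$, but not when $L=o(N^3/\log N)$.

The closest earlier results concern bivariate isotonic regression. For lattice designs, or independent designs with a density bounded above and below, least squares attains the inverse square root of the sample size up to logarithms [Chatterjee et al., 2018, Han et al., 2019]. Fokianos et al. [2017] treat weakly dependent data, and Bertail et al. [2024] treat a single covariate that forms a recurrent Markov chain. These results do not cover our design, which consists of $L$ non-decreasing paths. The paths can contain an antichain of order $N$ points, on which monotonicity imposes no constraint. If such a design were fixed in advance, uniformly consistent estimation would be impossible for fixed $L$.

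Estimation is possible because $F$ generates its own design. A steep increase in $k$ pushes the paths apart, and there are only $N$ positions for them to spread over. We show that, as a result, the probability with which a colleague joins the next paper has expected total variation $O(\log N)$ over the career. Our lower bound constructs rules that make full use of this logarithm, for many groups of colleagues at once. We also show that the monotone maximum likelihood estimator is inconsistent for fixed $L$. Suboptimality of likelihood methods over large classes was exhibited by Birgé and Massart [1993].

Several of our tools are borrowed. The variation bound starts from a discrete integral fluctuation inequality of the type found by Jarzynski [1997] and Seifert [2005]. The rate $(V/N)^{2/3}$ for a signal of variation $V$ is classical [Mammen and van de Geer, 1997]. Our covering argument uses the adaptive dyadic splitting of Birman and Solomyak [1967], as do Cohen et al. [1999] and Gao and Wellner [2007]. The lower bounds use the hypercube method of Assouad [1983].

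Section 2 introduces the model and the estimators. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendix A, with supporting lemmas in Appendix B.

## 2. Set-up and methodology

### 2.1. The model

Throughout, $N\ge2$ and $L\ge1$, and $c,C$ are positive absolute constants that may change from line to line. A *site* is a pair $(n,k)$ with $1\le n\le N$ and $0\le k\le n-1$. A *rule* $F$ assigns a number $F_n(k)\in[0,1]$ to each site.

Let $\mathcal C_n\subseteq[L]=\{1,\dots,L\}$ be the set of co-authors of the $n$-th paper. Write
$$\xi_{n,i}=\mathbf 1_{\mathcal C_n}(i),\qquad m_{n,i}=\sum_{l=1}^n\xi_{l,i},\qquad Z_{n,i}=F_n(m_{n-1,i}),$$
with $m_{0,i}=0$. Given the first $n-1$ papers, the variables $\xi_{n,i}$, $i\in[L]$, are independent and $\mathsf{Bernoulli}(Z_{n,i})$. The colleagues therefore follow independent copies of one Markov chain. Colleague $i$ *visits* the site $(n,k)$ if $m_{n-1,i}=k$. We put $p_{n,k}=\mathbb P(m_{n,1}=k)$.

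We observe $\mathcal C_1,\dots,\mathcal C_N$. In the full model, the publication dates form a Poisson process independent of these sets. They carry no information about $F$, so we omit them.

For $B\ge0$, let $\mathcal F_B$ be the class of rules satisfying

(a) $F_n(k)$ is non-decreasing in $k$ for every $n$;

(b) $\displaystyle\sum_{n=1}^{N-1}\ \max_{0\le k\le n-1}\big(F_{n+1}(k)-F_n(k)\big)_+\le B$.

Thus $\mathcal F_0$ consists of the rules that are non-decreasing in $k$ and non-increasing in $n$. We assume no smoothness, and the values $0$ and $1$ are allowed.

*Example.* Mukherjee et al. [2023] simulate the rules $0.01$, $(0.05k+0.005)\wedge1$ and $\frac n{180}\wedge1$, and plot the rule $\frac{0.4k}n+0.05\big(1-\frac1{\log(n+2)}\big)$. All four lie in $\mathcal F_1$ for every $N$. The generalised urns $F_n(k)=f\big(\frac{k+1}{n+1}\big)$ of Hill et al. [1980] lie in $\mathcal F_0$ whenever $f$ is non-decreasing. The choice $f(x)=x$ is Pólya's urn.

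### 2.2. Estimation framework

As is usual in isotonic regression, we measure the error at the observed design points. The loss of an estimator $F^*$ and the minimax risk over a class $\mathcal F$ are
$$\ell(F^*,F)=\frac1{NL}\sum_{n=1}^N\sum_{i=1}^L\big(F^*_n(m_{n-1,i})-Z_{n,i}\big)^2,\qquad R_{N,L}(\mathcal F)=\inf_{F^*}\sup_{F\in\mathcal F}\mathbb E_F\,\ell(F^*,F).$$

**2.2.1. Likelihood estimators.** The estimator $\hat F_n(k)$ of Mukherjee et al. [2023] is the proportion of the visitors to $(n,k)$ who join paper $n$. It maximises the likelihood over all rules. We write $\tilde F$ for any maximiser of the likelihood over $\mathcal F_0$.

**2.2.2. Two sieve estimators.** Let $\mathrm{TV}(z)=\sum_{n<N}|z_{n+1}-z_n|$ and
$$V=\lceil1+2B+4\log(NL)\rceil,\qquad \mathcal T_V=\{z\in[0,1]^N:\mathrm{TV}(z)\le V\}.\tag{2}$$
Let $\mathcal S_V$ consist of the matrices obtained by sorting, in non-decreasing order, each row of an $N\times L$ matrix whose columns lie in $\mathcal T_V$. Lemma B.3 provides finite nets $\mathcal N_1(\eta)$ for $\mathcal T_V$ and $\mathcal N_2(\eta)$ for $\mathcal S_V$.

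- The *individual estimator* fits each sequence $(\xi_{n,i})_{n\le N}$ by least squares over $\mathcal N_1(\eta)$, with $\eta=1\wedge(V/N)^{2/3}$.
- The *ranked estimator* first orders the colleagues so that $m_{n-1,\sigma_n(1)}\le\dots\le m_{n-1,\sigma_n(L)}$, breaking ties by label. It then fits the matrix $(\xi_{n,\sigma_n(j)})_{n,j}$ by least squares over $\mathcal N_2(\eta)$, with $\eta=1\wedge(V/(NL))^{1/2}$.

Both procedures give a fitted value for each pair $(n,i)$. We obtain a rule by averaging these values over the visitors to each site, and using $0$ at unvisited sites. By convexity, the averaging does not increase the squared error.

## 3. Theory

We now state the results. All of them are proved in Appendix A.

### 3.1. Variation along a career

A new joint paper can raise $Z_{n,i}$, and the passage of time can lower it. Along a prescribed path, a rule in $\mathcal F_0$ can have variation of order $N$. Along the random path that the rule generates, the variation is much smaller.

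**Theorem 3.1.** *For every $F\in\mathcal F_B$ and $i\in[L]$,*
$$\mathbb E\exp\big(\tfrac12\mathrm{TV}(Z_{\cdot,i})\big)\le Ne^{B+1/2}.$$
*Consequently $\mathbb E\,\mathrm{TV}(Z_{\cdot,i})\le1+2B+2\log N$, and the expected numbers of co-authors satisfy*
$$\sum_{n<N}\big|\mathbb E\#\mathcal C_{n+1}-\mathbb E\#\mathcal C_n\big|\le L(1+2B+2\log N).$$

The expected variation can be of order $\log N$ even when $B=0$; see Remark A.1.

### 3.2. Minimax rates

Recall the function $r_{N,L}$ from (1).

**Theorem 3.2** (Lower bound). *For all $N\ge2$ and $L\ge1$,*
$$R_{N,L}(\mathcal F_0)\ge c\,r_{N,L}\big(\log(2+N/L)\big).$$

**Theorem 3.3** (Upper bound). *For all $N\ge2$, $L\ge1$ and $B\ge0$,*
$$R_{N,L}(\mathcal F_B)\le C\,r_{N,L}(B+\log N).$$
*The bound is attained by the individual estimator, the ranked estimator or $\hat F$, the choice depending only on $N$, $L$ and $B$.*

**Corollary 3.4.** *Fix $B\ge0$ and $\varepsilon\in(0,1)$. With constants depending only on $B$ and $\varepsilon$,*
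$$R_{N,L}(\mathcal F_B)\asymp\begin{cases}\min\Big\{\big(\frac{\log N}N\big)^{2/3},\big(\frac{\log N}{NL}\big)^{1/2}\Big\}&\text{if }L\le N^{1-\varepsilon},\\[4pt] N/L&\text{if }L\ge N^3.\end{cases}$$
*For all other $L$, the two bounds differ by a factor $O(\sqrt{\log N})$.*

### 3.3. The likelihood estimators

**Theorem 3.5.** *The following hold for all $N\ge2$ and $L\ge1$.*

*(a) For every $B\ge0$,*
$$c\min\{1,N/L\}\le\sup_{F\in\mathcal F_B}\mathbb E_F\,\ell(\hat F,F)\le\tfrac14\min\{1,N/L\}.$$

*(b) For the constant rule $F\equiv\frac12$, we have $\mathbb E_F\,\ell(\tilde F,F)\ge\frac1{16L}$.*

For fixed $L$, neither estimator is consistent over $\mathcal F_0$, although the minimax risk tends to zero as $N\to\infty$.

### 3.4. The role of the assumptions

Neither assumption in Section 2.1 can be dropped, and their direction matters.

**Theorem 3.6.** *For all $N\ge2$ and $L\ge1$, each of the following classes has minimax risk at least $c/L$:*

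*(i) the rules that depend only on $n$;*

*(ii) the rules that depend only on $k$;*

*(iii) the class $\{1-F:F\in\mathcal F_0\}$.*

**Remark 3.7.** As a set of functions, class (iii) is isometric to $\mathcal F_0$. Hence Theorem 3.3 cannot follow from the metric entropy of $\mathcal F_0$ alone. Also, class (i) lies inside the linear sub-model $F_n(k)=a_nk+b_n$ of Mukherjee et al. [2023]. When $B$ is fixed and $L=o(N/\log N)$, the class $\mathcal F_B$ therefore has a smaller order of minimax risk than that sub-model with unrestricted coefficients.

## 4. Conclusion

For monotone rules, a long career can take the place of a large pool of colleagues. We have found the exact order of the resulting risk when $L\le N^{1-\varepsilon}$. When $L\ge N^3$, the original estimator can be improved by at most a constant factor in the worst case.

A gap of order at most $\sqrt{\log N}$ remains between these ranges, where we expect the lower bound to be the correct order. Our results concern visited sites only. The sieve estimators need a bound on $B$, and we have not studied their computation or optimised any constant. Finally, the rules in our lower bound produce teams of size proportional to $L$. It would be interesting to find the rates when the expected team size is bounded, under a loss that measures relative error.

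## Appendix A. Proofs of the main results

### Proof of Theorem 3.1

We drop the index $i$. Set $F_n(-1)=0$ and $F_n(n)=1$, and let
$$\Delta_n(k)=F_n(k)-F_n(k-1)\in[0,1],\qquad 0\le k\le n.$$
At step $n$, the chain reaches $k$ from $k$ with probability $1-F_n(k)$, and from $k-1$ with probability $F_n(k-1)$. These two numbers add up to $1-\Delta_n(k)$. In particular, $\Delta_n(m_n)<1$ almost surely. Define
$$u_n(k)=\mathbb E\Big[\mathbb I(m_n=k)\prod_{l=1}^n\frac1{1-\Delta_l(m_l)}\Big].$$
If $\Delta_n(k)=1$, then $u_n(k)=0$. Otherwise,
$$u_n(k)=\frac{(1-F_n(k))\,u_{n-1}(k)+F_n(k-1)\,u_{n-1}(k-1)}{1-\Delta_n(k)},$$
which is a convex combination. Since $u_0\le1$, induction gives $u_n\le1$. Summing over the $N$ possible values of $m_{N-1}$, and using $e^x\le(1-x)^{-1}$ for $x<1$, we get
$$\mathbb E\exp\Big(\sum_{n<N}\Delta_n(m_n)\Big)\le N.\tag{3}$$

Next,
$$Z_{n+1}-Z_n=\big[F_{n+1}(m_n)-F_n(m_n)\big]+\xi_n\Delta_n(m_n).$$
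The bracket is non-positive if $m_n=n$. Otherwise it is at most the $n$-th term in assumption (b). Hence
$$\mathrm{TV}(Z)=2\sum_{n<N}(Z_{n+1}-Z_n)_+-(Z_N-Z_1)\le1+2B+2\sum_{n<N}\Delta_n(m_n).$$
The first claim follows from (3). The others follow from Jensen's inequality and $\mathbb E\#\mathcal C_n=L\,\mathbb EZ_n$. ∎

### Proof of Theorem 3.2

We apply Lemma B.1 to two families of rules. Call the sites $(n,n-1)$ *diagonal*. In both families, the values are at least $\frac12$ on the diagonal and lie in $[\frac14,\frac12]$ off it. Membership in $\mathcal F_0$ then only needs to be checked off the diagonal. Let $K=e^{320}$, and let $\kappa\le\frac1{32}$ be a small positive absolute constant.

**Case 1: $N/L\ge K$.** We divide the colleagues into $G$ groups, each of which travels close to its own line. Near each line the rule has slope $\gamma$ in $k$. This slope leaves room for an oscillation in $n$, while being too weak to push most of the group away.

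*Step 1: the parameters.* Put
$$U=\tfrac1{10}\log\frac NL\ge32,\qquad\gamma=\frac UN,\qquad G=\big\lfloor\min\{L,(L/\gamma)^{1/4}\}\big\rfloor,$$
$$h=\frac1{4G},\qquad\rho=\frac h{4\gamma}=\frac N{16GU},\qquad w=\Big\lceil\Big(\frac G{L\gamma^2}\Big)^{1/3}\Big\rceil,\qquad\delta=\kappa\gamma w.$$
We have $\gamma\le Ue^{-10U}$ and $1\le G\le\sqrt N e^{-5U/2}$. Also $G/(L\gamma^2)\ge1$, so $w^3\le8G/(L\gamma^2)$. By the choice of $G$,
$$\gamma w\le2(\gamma G/L)^{1/3}\le2\min\{1/G,\gamma^{1/3}\}.$$
It follows that
$$\delta\le h/4,\qquad w\le32\rho\le N/16,\qquad\delta w\le2\gamma^{1/3}\rho,$$
and therefore
$$e^U\big(\sqrt N+\delta w\big)\le\big(16Ue^{-3U/2}+2U^{1/3}e^{-7U/3}\big)\rho\le\rho.\tag{4}$$

*Step 2: the oscillations.* Let $n_0=\lceil N/2\rceil$ and $M=\lfloor(N-n_0)/(4w)\rfloor$, so that $N/6\le4wM\le N$. For $b\in[M]$, let $I_b$ be the set of integers in $(n_0+4w(b-1),\,n_0+4wb]$. Let $\tau$ be the piecewise linear function with values $0,1,0,-1,0$ at $0,1,2,3,4$. For $\omega\in\{-1,1\}^{[G]\times[M]}$ and $g\in[G]$, define
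$$\beta_g(n)=\delta\,\omega_{g,b}\,\tau\Big(\frac{n-n_0}w-4(b-1)\Big)\quad\text{for }n\in I_b,$$
and $\beta_g(n)=0$ outside these blocks. Then
$$|\beta_g(n)|\le\delta,\qquad|\beta_g(n+1)-\beta_g(n)|\le\kappa\gamma,\qquad\Big|\sum_{l\le n}\beta_g(l)\Big|\le\delta w.\tag{5}$$
Moreover, $|\beta_g(n)|$ does not depend on $\omega$, and it is at least $\delta/2$ for at least $2w$ values of $n$ in each block.

*Step 3: the rules.* Let $D=\lfloor N/(2G)\rfloor\ge4U\rho$. Define speeds and lines by
$$v_g=\tfrac14+(g-\tfrac12)h\in[\tfrac14,\tfrac12],\qquad y_g(n)=gD-1+v_g(n-gD).$$
On the diagonal, let $F^\omega_n(n-1)=1-\frac1{2G}$ for $n\in\{D,2D,\dots,GD\}$, and $F^\omega_n(n-1)=1$ otherwise. Off the diagonal, let
$$F_n^\omega(k)=\frac14+\sum_{g=1}^G\Pi\Big(\frac h2+\gamma\big(k-y_g(n-1)\big)+\beta_g(n)\Big),\tag{6}$$
where $\Pi$ is the projection of $\mathbb R$ onto $[0,h]$. Each argument of $\Pi$ increases in $k$. It decreases in $n$ by (5), because $\kappa<v_g$. Thus $F^\omega\in\mathcal F_0$.

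For $g<g'$ and $n\ge gD$, the lines are well separated:
$$y_{g'}(n)-y_g(n)=(1-v_{g'})(g'-g)D+(v_{g'}-v_g)(n-gD)\ge D/2>6\rho.\tag{7}$$
Write $x=k-y_g(n-1)$. Since $\delta\le h/4=\gamma\rho$, the $g$-th summand in (6) equals $0$ for $x\le-3\rho$ and equals $h$ for $x\ge3\rho$. For $|x|\le\rho$, the projection has no effect on it. Hence, off the diagonal,
$$F_n^\omega(k)=v_g+\gamma x+\beta_g(n)\qquad\text{if }n>gD\text{ and }|x|\le\rho.\tag{8}$$

Let $Q_{g,b}$ be the set of off-diagonal sites with $n\in I_b$ and $|k-y_g(n-1)|\le3\rho$. These $J=GM$ sets are disjoint by (7). Flipping $\omega_{g,b}$ changes the rule only on $Q_{g,b}$, and by at most $2\delta$.

*Step 4: the colleagues follow the lines.* Say that a colleague has *type* $g$ if the first paper that she misses is paper $gD$. This has probability $\frac1{2G}(1-\frac1{2G})^{g-1}\in[\frac1{4G},\frac1{2G}]$. For such a colleague, put
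$$x_n=m_n-y_g(n),\qquad S_n=\sum_{l=gD+1}^n(\xi_l-Z_l).$$
Then $x_{gD}=0$, and all her later sites are off the diagonal. As long as $|x_l|\le\rho$ for $gD\le l<n$, equation (8) gives
$$x_n=\gamma\sum_{l=gD}^{n-1}x_l+\sum_{l\le n}\beta_g(l)+S_n.$$
Given her type, $S_n$ is a martingale with variance at most $N/4$. By Kolmogorov's inequality, $\max_n|S_n|\le\sqrt N$ with conditional probability at least $\frac34$. On this event, induction using (4) and (5) yields
$$|x_n|\le(1+\gamma)^{n-gD}\big(\sqrt N+\delta w\big)\le\rho\qquad\text{for }gD\le n\le N.\tag{9}$$

*Step 5: the risk.* Let $W_{g,b}$ count the pairs $(n,i)$ such that $i$ has type $g$, $n\in I_b$, $|\beta_g(n)|\ge\delta/2$ and $|m_{n-1,i}-y_g(n-1)|\le\rho$. By (8), flipping $\omega_{g,b}$ changes the rule by at least $\delta$ at each such visit. By Step 4,
$$\sum_{g,b}\mathbb E_\omega W_{g,b}\ge GM\cdot\frac L{4G}\cdot\frac34\cdot2w\ge\frac{NL}{64}.$$
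The number of colleagues of type $g$ is binomial with mean at most $L/(2G)$. Since $G\le L$, its second moment is at most $(L/G)^2$. Therefore
$$\mathbb E_\omega W_{g,b}^2\le(4wL/G)^2\le(NL/J)^2.$$
Finally, $\delta^2NL/J\le24\kappa^2\gamma^2w^3L/G\le192\kappa^2$. For small $\kappa$, Lemma B.1 applies and gives
$$R_{N,L}(\mathcal F_0)\ge c\,\delta^2\ge c\,(\gamma G/L)^{2/3}\ge c\min\big\{\gamma^{2/3},(\gamma/L)^{1/2}\big\}.$$
This proves the theorem in Case 1, since $\gamma\asymp N^{-1}\log(2+N/L)$.

**Case 2: $N/L<K$.** Now put
$$w=\lceil(N^3/L)^{1/4}\rceil\le N,\qquad M=\lceil N/w\rceil,\qquad\delta=\kappa\min\big\{(NL)^{-1/4},(N/L)^{1/2}\big\}\le\frac{\kappa w}N.$$
For $0\le s,t<M$, let $Q_{s,t}$ be the possibly empty set of off-diagonal sites with $\lfloor k/w\rfloor=s$ and $\lfloor(n-1)/w\rfloor=t$. There are $J=M^2$ such sets. Define
$$F_n^\omega(n-1)=1-\frac1N,\qquad F_n^\omega(k)=\frac38+2\delta(s-t)+\delta\omega_{s,t}\quad\text{on }Q_{s,t}.$$
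The off-diagonal values are within $3\kappa$ of $\frac38$. They are non-decreasing in $s$ and non-increasing in $t$, so $F^\omega\in\mathcal F_0$.

We claim that $p_{n,k}\le2/N$ for $k\le n-1$. This follows by induction from
$$p_{n,k}=(1-F^\omega_n(k))\,p_{n-1,k}+F^\omega_n(k-1)\,p_{n-1,k-1},$$
where the second term is absent for $k=0$. Indeed, for $k\le n-2$ the coefficients add up to at most $1$. For $k=n-1$, each term is at most $1/N$.

Let $W_{s,t}$ be the number of visits to $Q_{s,t}$. One colleague makes at most $w$ such visits, and at most $2w^2/N$ on average. Using independence, $N/L<K$ and $M\le2N/w$, we obtain
$$\mathbb E_\omega W_{s,t}^2\le\Big(\frac{2Lw^2}N\Big)^2+\frac{2Lw^3}N\le16(4+2K)\Big(\frac{NL}J\Big)^2.$$
Also,
$$\sum_{s,t}\mathbb E_\omega W_{s,t}=L\sum_{n=1}^N\Big(1-\big(1-\tfrac1N\big)^{n-1}\Big)=NL\big(1-\tfrac1N\big)^N\ge\frac{NL}4.$$
Finally, $w\le2(N^3/L)^{1/4}$ if $L\le N^3$, and $w=1$ otherwise. In both cases $\delta^2NL/J\le\delta^2Lw^2/N\le4\kappa^2$. For small $\kappa$, Lemma B.1 gives
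$$R_{N,L}(\mathcal F_0)\ge c\min\{(NL)^{-1/2},N/L\}.$$
This suffices, because $\log(2+N/L)$ is bounded in Case 2. ∎

**Remark A.1.** Take $L=1$ in Case 1, so that $G=1$ and $v_1=\frac38$. With probability at least $\frac38$, the colleague has type $1$ and (9) holds. Then (5) and (8) give $|Z_{n+1}-Z_n|\ge\gamma|\xi_n-v_1|-\kappa\gamma\ge\gamma/3$ for $D<n<N$. Hence $\mathbb E\,\mathrm{TV}(Z)\ge c\log N$ for $N\ge K$.

### Proof of Theorem 3.3

Let $V$ be as in (2). By Theorem 3.1, Markov's inequality and a union bound,
$$\mathbb P\big(Z_{\cdot,i}\notin\mathcal T_V\text{ for some }i\big)\le LNe^{B+1/2-V/2}\le\frac1{NL}.\tag{10}$$

For the individual estimator, take $Y=\xi_{\cdot,i}$ and $\Theta=Z_{\cdot,i}$. For the ranked estimator, take $Y_{n,j}=\xi_{n,\sigma_n(j)}$ and $\Theta_{n,j}=Z_{n,\sigma_n(j)}$. The permutation $\sigma_n$ is determined by the first $n-1$ papers. In both cases, Hoeffding's lemma and successive conditioning therefore give
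$$\mathbb E\,e^{\langle u,Y-\Theta\rangle}\le e^{\|u\|^2/8}\qquad\text{for every fixed }u.$$
By assumption (a), $\sigma_n$ also sorts the numbers $Z_{n,i}$. Thus, outside the event in (10), $\Theta$ belongs to $\mathcal T_V$ in the first case and to $\mathcal S_V$ in the second.

All entries lie in $[0,1]$. Lemmas B.2 and B.3 now bound the two risks by
$$C\Big(\eta+\frac1{NL}+\frac V{N\sqrt\eta}\Big)\qquad\text{and}\qquad C\Big(\eta+\frac1{NL}+\frac V{NL\eta}\Big).$$
With our choices of $\eta$, the risks are at most $C(V/N)^{2/3}$ and $C(V/(NL))^{1/2}$, respectively. When $\eta=1$, these bounds hold because the loss is at most $1$.

By Theorem 3.5(a), proved below, $\hat F$ has risk at most $N/L$. If $L\le N^3$, then $V\le C(B+\log N)$, and the best of the three estimators attains the stated bound. If $L>N^3$, then $N/L\le C\,r_{N,L}(B+\log N)$, so $\hat F$ attains it. ∎

### Proof of Corollary 3.4

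Combine Theorems 3.2 and 3.3, using $\mathcal F_0\subseteq\mathcal F_B$. If $L\le N^{1-\varepsilon}$, then $\log(2+N/L)\ge\varepsilon\log N$ and the third term in (1) can be omitted. If $L\ge N^3$, both bounds are of order $N/L$.

For the last claim, the bounds have the same order when $L\le\sqrt N$. When $L>\sqrt N$, omitting the first term in (1) changes each bound by at most a constant factor. The other two terms grow at most like $\sqrt V$. ∎

### Proof of Theorem 3.5

(a) Given the first $n-1$ papers, a visited site $(n,k)$ contributes $F_n(k)(1-F_n(k))$ in expectation to $NL\,\ell(\hat F,F)$, whatever its number of visitors. At most $\min\{N,L\}$ sites are visited for each $n$. This gives the upper bound.

For Pólya's urn, $m_{n-1,i}$ is uniform on $\{0,\dots,n-1\}$. Each site $(n,k)$ is then visited with probability $1-(1-1/n)^L\ge\frac12\min\{1,L/n\}$. Moreover,
$$\sum_kF_n(k)(1-F_n(k))=\frac{n(n+2)}{6(n+1)}\ge\frac n6.$$
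The risk is therefore at least $\frac1{12NL}\sum_{n\le N}\min\{n,L\}\ge\frac1{24}\min\{1,N/L\}$.

(b) Call a visited site $(n,k)$ a *record* if it is the only visited site in $\mathcal U=\{(n',k'):n'\le n,\ k'\ge k\}$. At a record, $\tilde F_n(k)\ge\hat F_n(k)$. Otherwise the rule $\max\{\tilde F,\hat F_n(k)\mathbf 1_{\mathcal U}\}$, which lies in $\mathcal F_0$, would have a strictly larger likelihood.

The first $n-1$ papers determine whether $(n,k)$ is a record, and also its number $\nu$ of visitors. A record contributes at least $\nu(\hat F_n(k)-\frac12)_+^2$ to $NL\,\ell(\tilde F,F)$. By symmetry, this has conditional mean $\frac18$.

There is a record at $n=1$, and another each time $\max_im_{n-1,i}$ increases. So there are $1+\max_im_{N-1,i}$ records, and this number has mean at least $N/2$. Hence $NL\,\mathbb E\,\ell(\tilde F,F)\ge N/16$. ∎

### Proof of Theorem 3.6

We apply Lemma B.1 with $\delta=\kappa/\sqrt L$ for a small absolute constant $\kappa$. In each case, $W_j$ is the number of visits to $Q_j$.

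(i) Take $F_n^\omega(k)=\frac38+\delta\omega_n$, and let $Q_j$ consist of the sites with $n=j$. Then $J=N$ and $W_j=L$.

(ii) Take $F_n^\omega(k)=\frac38+\delta\omega_k$, and let $Q_j$ consist of the sites with $k=j$. Then $J=N$ and $\sum_jW_j=NL$. The number of visits to $Q_j$ by one colleague is dominated by a geometric variable with parameter $\frac14$. Hence $\mathbb E_\omega W_j^2\le28L^2$.

(iii) Let $F_n^\omega(k)$ equal $0$ if $n\le2k$, equal $\frac38+\delta\omega_k$ if $n=2k+1$, and equal $1$ if $n\ge2k+2$. Then $1-F^\omega\in\mathcal F_0$. By induction, each colleague joins exactly one of the papers $2j+1$ and $2j+2$, so $m_{2j,i}=j$. With $Q_j=\{(2j+1,j)\}$, we have $J=\lceil N/2\rceil$ and $W_j=L$.

In all three cases the lemma applies with $\alpha=\frac12$ and $A=6$. ∎

## Appendix B. Technical lemmas

The first lemma adapts Assouad's method to a loss that depends on the observed design.

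**Lemma B.1.** *Let $Q_1,\dots,Q_J$ be disjoint sets of sites. Let $F^\omega$, $\omega\in\{-1,1\}^J$, be rules with values in $[\frac14,\frac12]$ on these sets. Suppose that flipping $\omega_j$ changes $F^\omega$ only on $Q_j$, and by at most $2\delta$. Let $W_j\ge0$ be a statistic which, for every $\omega$, is at most the number of visits to sites where this change is at least $\delta$. Suppose that, for some $\alpha,A>0$ and all $\omega$ and $j$,*
$$\sum_{j'}\mathbb E_\omega W_{j'}\ge\alpha NL,\qquad\mathbb E_\omega W_j^2\le\Big(\frac{ANL}J\Big)^2,\qquad\frac{\delta^2NL}J\le\frac{\alpha^2}{352A^2}.$$
*Then every estimator $F^*$ satisfies $\max_\omega\mathbb E_\omega\,\ell(F^*,F^\omega)\ge\alpha\delta^2/8$.*

*Proof.* Let $\omega^j$ be $\omega$ with its $j$-th sign flipped. Let $\Lambda_j(\omega)$ be the sum of $(F^*-F^\omega)^2$ over the visits to $Q_j$. For every data set,
$$\Lambda_j(\omega)+\Lambda_j(\omega^j)\ge\delta^2W_j/2.$$
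Let $P$ and $P'$ be the mass functions of the data under $\omega$ and $\omega^j$, and put $\mathrm{KL}_j=\mathrm{KL}(P\|P')$. We have
$$\min\{P,P'\}\ge P-2\sqrt P\,\big|\sqrt P-\sqrt{P'}\big|,\qquad\sum\big(\sqrt P-\sqrt{P'}\big)^2\le\mathrm{KL}_j.$$
The Cauchy–Schwarz inequality therefore gives
$$\mathbb E_\omega\Lambda_j(\omega)+\mathbb E_{\omega^j}\Lambda_j(\omega^j)\ge\frac{\delta^2}2\Big(\mathbb E_\omega W_j-\frac{2ANL}J\sqrt{\mathrm{KL}_j}\Big).\tag{11}$$

The divergence between $\mathsf{Bernoulli}(p)$ and $\mathsf{Bernoulli}(q)$ is at most $(p-q)^2/(q(1-q))$. By the chain rule, $\mathrm{KL}_j$ is at most $22\delta^2$ times the expected number of visits to $Q_j$. Hence $\sum_j\sqrt{\mathrm{KL}_j}\le(22J\delta^2NL)^{1/2}$.

The right sides of (11) thus add up to at least $\alpha\delta^2NL/4$. The sum of the left sides, averaged over $\omega$, is at most $2NL\max_\omega\mathbb E_\omega\,\ell(F^*,F^\omega)$. ∎

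In the next lemma, the signal may depend on the noise in any way.

**Lemma B.2.** *Let $Y$ and $\Theta$ be bounded random vectors with $\mathbb E\,e^{\langle u,Y-\Theta\rangle}\le e^{\|u\|^2/8}$ for every fixed $u$. If $\hat\theta$ minimises $\|Y-\theta\|$ over a fixed finite set $\mathcal N$, then*
$$\mathbb E\|\hat\theta-\Theta\|^2\le3\,\mathbb E\min_{\theta\in\mathcal N}\|\theta-\Theta\|^2+8\log\#\mathcal N.$$

*Proof.* Put $X=\max_{u\in\mathcal N-\mathcal N}\big(\langle u,Y-\Theta\rangle-\|u\|^2/8\big)$. Then $\mathbb Ee^X\le(\#\mathcal N)^2$, so $\mathbb EX\le2\log\#\mathcal N$. Let $\theta^*$ be a point of $\mathcal N$ nearest to $\Theta$. By the definition of $\hat\theta$,
$$\|\hat\theta-\Theta\|^2\le\|\theta^*-\Theta\|^2+2\langle\hat\theta-\theta^*,Y-\Theta\rangle\le\|\theta^*-\Theta\|^2+2X+\tfrac14\|\hat\theta-\theta^*\|^2.$$
The last term is at most $\frac12\|\hat\theta-\Theta\|^2+\frac12\|\theta^*-\Theta\|^2$. Rearrange and take expectations. ∎

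**Lemma B.3.** *Let $V$ be a positive integer and $0<\eta\le1$.*

*(a) There is a set $\mathcal N_1(\eta)\subset[0,1]^N$ with $\log\#\mathcal N_1(\eta)\le CV/\sqrt\eta$ such that every point of $\mathcal T_V$ is within squared Euclidean distance $N\eta$ of it.*

*(b) There is a set $\mathcal N_2(\eta)\subset[0,1]^{N\times L}$ with $\log\#\mathcal N_2(\eta)\le CV/\eta$ such that every point of $\mathcal S_V$ is within squared Euclidean distance $CNL\eta$ of it.*

*Proof.* (a) For any probability measure on $\mathbb R$, the monotone functions with values in $[0,1]$ can be covered by $e^{C/\epsilon}$ balls of radius $\epsilon$ in $L^2$ [van der Vaart and Wellner, 1996, Theorem 2.7.5]. Each point of $\mathcal T_V$ is a difference of two non-decreasing sequences with values in $[0,V+1]$. Cover both with root mean square error $\sqrt\eta/2$, and truncate the differences to $[0,1]$.

(b) *Step 1: level curves.* Let $\theta\in\mathcal S_V$ be obtained by sorting the rows of $z$. Define $f$ on $\Omega=[0,V)\times[0,1)$ by
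$$f=\theta_{n,j}\quad\text{on the cell}\quad\Big[\frac{(n-1)V}N,\frac{nV}N\Big)\times\Big[\frac{j-1}L,\frac jL\Big).$$
For $v\in[0,1]$, the set $\{f>v\}$ is the part of $\Omega$ on or above the graph of a step function. Its $n$-th value is $\frac1L\#\{i:z_{n,i}\le v\}$. Let $\Gamma_v$ be this graph, with its jumps filled by vertical segments. It is a connected curve that crosses $\Omega$ from left to right. Define a measure on the plane by
$$\mu(E)=\int_0^1\mathrm{length}(\Gamma_v\cap E)\,dv.$$
Its total mass is at most $V+\frac1L\sum_i\mathrm{TV}(z_{\cdot,i})\le2V$.

We consider half-open dyadic squares $Q$ of side $s\le1$. Put $\phi(Q)=s\,(\sup_Qf-\inf_Qf)$ if $Q\subseteq\Omega$, and $\phi(Q)=0$ otherwise. Let $3Q$ be the union of $Q$ and its eight neighbours. If $Q\subseteq\Omega$ and $\inf_Qf<v<\sup_Qf$, then $\Gamma_v$ meets $Q$. Since $\Gamma_v$ is connected and has horizontal extent $V\ge s$, it has length at least $s/2$ inside $3Q$. Therefore
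$$\phi(Q)\le2\mu(3Q).\tag{12}$$

*Step 2: counting squares.* Call $Q$ *heavy* if $\phi(Q)>\eta$. We claim that
$$\Sigma:=\sum_{Q\text{ heavy}}\Big(1+\log_2\frac{\phi(Q)}\eta\Big)\le\frac{CV}\eta.\tag{13}$$
For squares $P,Q$ of the same side $s$, let $d(P,Q)$ be the $\ell^\infty$ distance between their centres, divided by $s$. Put
$$\psi(Q)=\max_P2^{-d(P,Q)}\phi(P),$$
where $P$ ranges over the squares of the same side as $Q$. The triangle inequality gives $\psi(P)\le2^{d(P,Q)}\psi(Q)$. Passing to parents at least doubles $\phi$ and does not increase $d$, so it also at least doubles $\psi$.

Assign each heavy $Q$ to a square $P$ that attains this maximum, and call such squares $P$ *peaks*. Then $\phi(P)=2^{d(P,Q)}\psi(Q)\ge\psi(P)\ge\phi(P)$. Hence
$$\psi(P)=\phi(P)\ge2^{d(P,Q)}\phi(Q)>2^{d(P,Q)}\eta.$$
The squares assigned to $P$ therefore contribute at most $(1+2\log_2(\phi(P)/\eta))^3\le C(\phi(P)/\eta)^{1/2}$ to $\Sigma$. By (12),
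$$\Sigma\le C\eta^{-1/2}\int\sum_{\text{peaks }P:\ y\in3P}\psi(P)^{-1/2}\,d\mu(y).$$

Fix $y$, and let $Q_l$ be the square of side $2^{-l}$ containing it. At most nine peaks of this side satisfy $y\in3P$, and each has $\psi(P)/2\le\psi(Q_l)\le2\psi(P)$. The integrand is thus at most
$$9\sqrt2\sum_{l:\ \psi(Q_l)>\eta/2}\psi(Q_l)^{-1/2}\le C\eta^{-1/2},$$
because $\psi(Q_{l-1})\ge2\psi(Q_l)$. This proves (13).

*Step 3: encoding.* Start from the $V$ unit squares in $\Omega$, and repeatedly split every heavy square into four. The process stops, since $\phi(Q)\le s$. By (13), the resulting forest has at most $CV/\eta$ nodes. Attach to each node the integer $q_Q=\lfloor(s/\eta)\inf_Qf\rfloor$. At a root, $0\le q_Q\le1/\eta$. If $Q'$ is a child of $Q$, then
$$0\le q_{Q'}-\lfloor q_Q/2\rfloor\le1+\phi(Q)/\eta.$$
Use one bit per node to describe the forest. Encode the root values and these differences by a prefix code that spends $O(\log(2+q))$ bits on the integer $q$. By (13), the whole description has at most $CV/\eta$ bits.

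The description determines the function $\tilde f$ that equals $\eta q_Q/s\in[0,1]$ on each leaf $Q$. On a leaf, $|f-\tilde f|\le2\eta/s$, so $\int_Q(f-\tilde f)^2\le4\eta^2$. Summing over the leaves gives $\int_\Omega(f-\tilde f)^2\le CV\eta$.

Finally, average $\tilde f$ over each of the $NL$ cells, which have area $V/(NL)$. This gives a matrix within squared distance $CNL\eta$ of $\theta$. At most $e^{CV/\eta}$ matrices arise in this way, and we take them as $\mathcal N_2(\eta)$. ∎
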